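# Local Robust Inference by Repeated Voting

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study multiclass robust inference, where a learner must recover the label of an input after an adversary has corrupted it. Feige, Mansour and Schapire (2018) proved that a near optimal prediction can be computed locally, in time independent of the size of the domain. We give a short, self-contained proof of their theorem. Uncorrupted inputs repeatedly vote on the labels of their corruptions, and the learner predicts the winner of a random round. This is a familiar multiplicative weights procedure, which turns out to be local when the learner's hypothesis is unrestricted. Its analysis consists of two inequalities. The resulting bounds are also stronger: with $k$ labels and at most $\alpha$ corruptions per input, radius $O(k\ln\alpha/\delta^2)$ suffices for a $1-\delta$ fraction of the optimal accuracy.

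## 1. Introduction

Imagine a mail filter that sorts messages into $k$ categories, facing senders who reword their messages in order to have them misfiled. Each message has at most $\alpha$ rewordings, and each received text has at most $\beta$ possible originals. The best way to classify one text depends on how the filter treats the other rewordings of its originals. That in turn depends on their originals, and so on. Since the space of messages is far too large to examine, we would like to follow this chain for only a few steps.

The main theorem of Feige, Mansour and Schapire (2018, Theorem 10) says that a few steps are enough. For $0<\delta<1/8$, a $1-\delta$ fraction of the optimal accuracy is attained by a local algorithm with

$$
\text{radius }\ O\!\left(\frac{k\big(\ln (k\alpha)+\max_{i<k}\, i\ln\frac{\beta}{i}\big)}{\delta^2}\right)
\quad\text{and time }\ \exp\!\left(O\!\left(\frac{k^2\ln^2(\alpha\beta)}{\delta^2}\right)\right). \tag{1}
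$$

Their proof first reduces the problem to finding a fractional independent set in a hypergraph, for which it gives a distributed algorithm. It then serializes this algorithm into a class of approximately greedy algorithms, and analyzes that class with a global potential function. Finally, it bounds the overshoot in each constraint and relates the weight accumulated to the number of rounds.

In this paper we prove the theorem without these steps, by letting the learner and the adversary play repeatedly. The adversary runs multiplicative weights separately at each uncorrupted input. The learner's best response is then a weighted plurality vote, held separately at each corrupted input. Both moves are local. Moreover, an average of hypotheses is a hypothesis, so there is no constraint to overshoot and nothing to rescale. One lemma yields

$$
\text{radius }\ O\!\left(\frac{k\ln\alpha}{\delta^2}\right)
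\quad\text{and time }\ \exp\!\left(O\!\left(\frac{k\ln\alpha\,\ln(\alpha\beta)}{\delta^2}\right)\right),
$$

which implies (1). The round bound for fractional independent sets on which the original proof rests (their Theorem 9) follows as a special case, with our algorithm in place of theirs. Their exact characterization of the optimal policies by linear programs is a separate result, which we do not use.

### Related work

Apart from Feige et al. (2018), the closest work is Feige, Mansour and Schapire (2015), which treats two problems. For binary *inference*, it gives a local algorithm based on vertex cover. For *learning* from a sample with a restricted hypothesis class, it plays multiplicative weights at each example against an empirical risk minimization (ERM) oracle. Attias, Kontorovich and Mansour (2022) extend this learning algorithm to many labels. Ahmadi, Blum, Montasser and Stangl (2023) analyze it for weighted samples, with additive error $O(\sqrt{\ln\alpha/T})$ after $T$ rounds.

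Our procedure is that learning algorithm, run on the whole input distribution with the class of all functions, and we do not claim it as new. Our observation is that the ERM oracle for this class acts pointwise, so that the learning algorithm already solves the local inference problem. We also use a relative regret bound in place of the additive one, which makes the radius linear rather than quadratic in $k$. The potential argument behind this bound is the standard one of Littlestone and Warmuth (1994), and its use against a best-responding opponent follows Freund and Schapire (1999). The local simulation of a distributed algorithm follows Parnas and Ron (2007). We prove everything that we use.

Distributed algorithms for general packing programs were given by Kuhn, Moscibroda and Wattenhofer (2006), and a simpler one for sparse programs by Li, Ouyang and Wang (2024). The latter is a parallel greedy algorithm with a primal–dual analysis. Its round bound depends on the normalized coefficients, and hence here on the ratios between input probabilities, on which (1) does not depend. García Trillos, Jacobs and Kim (2022) and Dai et al. (2023) compute the optimal multiclass robust accuracy by global optimization, through optimal transport and conflict hypergraphs respectively.

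## 2. The inference model

We use the model of Feige et al. (2018). Let $\mathcal X$ and $\mathcal Z$ be finite sets of uncorrupted and corrupted inputs, and let $f:\mathcal X\to\mathcal Y=\{1,\dots,k\}$ give the true labels. An input $x$ is drawn from a distribution $D$, and the adversary replaces it by a member of a nonempty set $\rho(x)\subseteq\mathcal Z$. Writing $\rho^{-1}(z)=\{x: z\in\rho(x)\}$, we assume $|\rho(x)|\le\alpha$ and $|\rho^{-1}(z)|\le\beta$. We discard every $z$ with no preimage, since it is never observed. We also take $k,\alpha\ge2$, since otherwise it is optimal to predict the label of largest total probability in $\rho^{-1}(z)$.

A hypothesis $h$ assigns to each $z$ a distribution $h(\cdot\,|z)$ over labels. Its accuracy, and the optimal accuracy, are

$$
\mathrm{acc}(h)=\sum_{x}D(x)\min_{z\in\rho(x)}h(f(x)|z),
\qquad
\mathrm{acc}^*=\max_h\ \mathrm{acc}(h).
$$

Let $\mathcal Y(z)$ be the set of labels of the inputs in $\rho^{-1}(z)$, and let $r\le k$ be an upper bound on the sizes of these sets. One can always take $r=\min\{k,\beta\}$. Guessing uniformly from $\mathcal Y(z)$ shows that

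$$
\mathrm{acc}^*\ge 1/r. \tag{2}
$$

A *local algorithm* receives $z$, probes $f$, $D$, $\rho$ and $\rho^{-1}$, and returns $h(\cdot\,|z)$, where $h$ is one hypothesis common to all queries. Probes and arithmetic operations have unit cost. The *radius* of the algorithm is the greatest distance from $\rho^{-1}(z)$ that it explores, two uncorrupted inputs being adjacent if they have a common corruption. Feige et al. (2018) measure distance in their hypergraph instead. Appendix A checks that this costs our algorithm at most a factor of two.

## 3. A simple local algorithm

### 3.1. Informal overview

In each round, every corrupted input $z$ holds an election for its label. Each uncorrupted input $x$ has $D(x)$ votes. It divides them among the elections in $\rho(x)$ and casts them all for $f(x)$, favoring the elections that $f(x)$ has won least often.

Two facts drive the analysis. First, however the votes are divided, at least an $\mathrm{acc}^*$ fraction of them go to winners. Second, because $x$ moves its votes to where it does worst, its rate of winning at its worst corruption is nearly as high as the rate at which its votes go to winners.

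### 3.2. A distributed voting algorithm

Let $y_t(z)$ denote the winner at $z$ in round $t$, and let $n_t(z,y)=|\{1\le s\le t: y_s(z)=y\}|$ count the wins of label $y$ at $z$. In particular, $n_0(z,y)=0$.

**Algorithm VOTE:**

1. Parameters: an integer $T\ge1$ and $0<\epsilon<1$.

2. For $t=1,\dots,T$:

   (a) Every $x$ computes the following distribution over $z\in\rho(x)$:
   $$
   p_t(z|x)=\frac{(1-\epsilon)^{n_{t-1}(z,f(x))}}{W_{t-1}(x)},
   \qquad\text{where}\quad
   W_s(x)=\sum_{z'\in\rho(x)}(1-\epsilon)^{n_s(z',f(x))}.
   $$

   (b) Every $z$ sets $y_t(z)$ to be the smallest label $y\in\mathcal Y(z)$ that maximizes
   $$
   v_t(z,y)=\sum_{x\in\rho^{-1}(z):\,f(x)=y}D(x)\,p_t(z|x).
   $$

3. Output the hypothesis $h(y|z)=n_T(z,y)/T$.

### 3.3. Near optimality

**Lemma 1** *The output of VOTE satisfies*
$$
\mathrm{acc}(h)\ \ge\ (1-\epsilon)\left(\mathrm{acc}^*-\frac{\ln\alpha}{\epsilon T}\right).
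$$

**Proof** Let $a_t(x)=\sum_{z\in\rho(x):\,y_t(z)=f(x)}p_t(z|x)$ be the fraction of the votes of $x$ that go to winners in round $t$. Let $h^*$ be an optimal hypothesis. Since an average lies between the minimum and the maximum,

$$
\begin{aligned}
\sum_x D(x)\,a_t(x)=\sum_z\max_y v_t(z,y)
&\ge\sum_z\sum_y h^*(y|z)\,v_t(z,y)\\
&=\sum_x D(x)\sum_{z\in\rho(x)}p_t(z|x)\,h^*(f(x)|z)\ \ge\ \mathrm{acc}^*.
\end{aligned}
\tag{3}
$$

Now fix $x$, and let $b_x=\min_{z\in\rho(x)}h(f(x)|z)$. Round $t$ multiplies by $1-\epsilon$ exactly those terms of $W_{t-1}(x)$ at which $f(x)$ wins. Hence $W_t(x)=(1-\epsilon a_t(x))\,W_{t-1}(x)$. Also, $W_0(x)\le\alpha$, and $(1-\epsilon)^{Tb_x}$ is one of the terms of $W_T(x)$. Using $1-u\le e^{-u}$, we get

$$
(1-\epsilon)^{Tb_x}\ \le\ W_T(x)\ \le\ \alpha\exp\Big(-\epsilon\sum_{t=1}^T a_t(x)\Big). \tag{4}
$$

Taking logarithms and using $\ln\frac1{1-\epsilon}\le\frac{\epsilon}{1-\epsilon}$ gives

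$$
b_x\ \ge\ (1-\epsilon)\left(\frac1T\sum_{t=1}^T a_t(x)-\frac{\ln\alpha}{\epsilon T}\right).
$$

Multiply by $D(x)$, sum over $x$, and apply (3). ■

**Corollary 2** *Let $0<\delta\le1/2$, $\epsilon=\delta/3$ and $T\ge 9r\ln\alpha/\delta^2$. Then $\mathrm{acc}(h)\ge \mathrm{acc}^*/(1+\delta)\ge(1-\delta)\,\mathrm{acc}^*$.*

**Proof** By (2), we have $\frac{\ln\alpha}{\epsilon T}\le\frac{\epsilon}{r}\le\epsilon\,\mathrm{acc}^*$. Lemma 1 therefore gives $\mathrm{acc}(h)\ge(1-\epsilon)^2\mathrm{acc}^*$. Finally, $(1-\epsilon)^2\ge1-\frac{2\delta}3\ge\frac1{1+\delta}$ for $\delta\le1/2$. ■

### 3.4. From voting to a local algorithm

Evaluating the rounds of VOTE recursively gives the main theorem.

**Theorem 3** *Let $0<\delta\le1/2$ and $T=\lceil 9r\ln\alpha/\delta^2\rceil=O(k\ln\alpha/\delta^2)$. There is a local algorithm that computes a hypothesis of accuracy at least $(1-\delta)\,\mathrm{acc}^*$, has radius at most $T$, and answers each query in time*
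$$
(\alpha\beta)^{O(T)}=\exp\!\left(O\!\left(\frac{k\ln\alpha\,\ln(\alpha\beta)}{\delta^2}\right)\right).
$$

**Proof** Take $\epsilon=\delta/3$. The following procedure $\mathrm{Winners}(z,t)$ returns the list $y_1(z),\dots,y_t(z)$.

1. If $t=0$, return the empty list.
2. Probe $\rho^{-1}(z)$ and its labels. If only one label occurs, return it $t$ times.
3. Otherwise, *visit* each $x\in\rho^{-1}(z)$: probe $D(x)$ and $\rho(x)$, and call $\mathrm{Winners}(z',t-1)$ for every $z'\in\rho(x)$. From the answers, compute $p_s(z|x)$ and then $y_s(z)$ for all $s\le t$, as in Step 2 of VOTE.

By induction on $t$, the answers agree with the global, deterministic run of VOTE. On query $z$, we return the frequencies of the labels in $\mathrm{Winners}(z,T)$. All queries are thus answered according to the same hypothesis $h$, whose accuracy is guaranteed by Corollary 2.

Each level of the recursion moves to adjacent inputs, so the radius is at most $T$. Each call makes at most $\alpha\beta$ further calls, so there are at most $2(\alpha\beta)^T$ calls in total. Each performs $\mathrm{poly}(\alpha,\beta,T)$ operations of its own, which gives the time bound. ■

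If only additive error is required, the radius can be made independent of $k$ as well as $\beta$. Indeed, with $\epsilon=\delta/2$ and $T=\lceil4\ln\alpha/\delta^2\rceil$, Lemma 1 gives $\mathrm{acc}(h)\ge\mathrm{acc}^*-\delta$.

We end with the consequence for hypergraphs, which is proved in Appendix A. A *fractional independent set* assigns values $b_x\ge0$ to the vertices so that $\sum_{x\in e}b_x\le1$ for every hyperedge $e$. Its weight is $\sum_x D(x)b_x$. Theorem 9 of Feige et al. (2018) attains the ratio below in $11(r+3)\ln(rd)/\delta^2$ rounds.

**Corollary 4** *Consider a hypergraph with nonnegative vertex weights $D$, in which every hyperedge has at most $r$ vertices and every vertex has degree between $1$ and $d$, where $d\ge2$. For $0<\delta\le1/2$ and $T\ge9r\ln d/\delta^2$, running VOTE for $T$ rounds with $\epsilon=\delta/3$ yields a fractional independent set whose weight is at least $1/(1+\delta)$ times the maximum.*

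## Appendix A. Deferred proofs

**Proof** [Proof of Corollary 4] We may assume that the weights are not all zero and that no hyperedge is empty. Scaling $D$ does not change any winner, so for the analysis we may take $D$ to be a distribution. Let $\mathcal X$ be the vertices, let $\mathcal Z$ be the hyperedges, and let $\rho(x)=\{e:x\in e\}$. Give each vertex its own label, $f(x)=x$. This is an inference problem with $\alpha=d$ and $|\mathcal Y(e)|\le r$.

For the output $h$ of VOTE, the values $b_x=\min_{e\ni x}h(x|e)$ form a fractional independent set of weight $\mathrm{acc}(h)$. Conversely, a maximum weight fractional independent set $b^*$ sums to at most one on each $e$. Some hypothesis therefore predicts $x$ at $e$ with probability at least $b^*_x$ whenever $x\in e$, and so $\mathrm{acc}^*\ge\sum_xD(x)b_x^*$. Corollary 2 completes the proof. ■

**Proof** [Theorem 3 implies Theorem 10 of Feige et al. (2018) in its original form] That theorem measures distance in a hypergraph $G$ on $\mathcal X$. For each $z'$, the hyperedges of $G$ arising from $z'$ are the subsets of $\rho^{-1}(z')$ containing exactly one input of each label in $\mathcal Y(z')$.

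Suppose that a visit to $x$ issues a call for $z'$, and that this call visits $x'$. Then $x,x'\in\rho^{-1}(z')$ and $|\mathcal Y(z')|\ge2$. If $f(x)\ne f(x')$, the two inputs share a hyperedge. Otherwise, each shares a hyperedge with any one input of another label in $\rho^{-1}(z')$. Hence, on query $z$, every visited input lies within distance $2T$ of $\rho^{-1}(z)$ in $G$. Beyond $\rho^{-1}(z)$ and the weights of visited inputs, the algorithm probes only the sets and labels that define the hyperedges at visited inputs.

Let $R$ be the expression inside the radius bound in (1). Taking $i=1$ shows that $R\ge k\ln(\alpha\beta)/\delta^2$, so $2T=O(R)$. The time bound in (1) is immediate from Theorem 3. The original theorem also writes the time as $O(\beta d^{O(R)})$, where $d\ge\alpha$ is its bound on the degree of $G$. This form holds as well, since our running time is $\alpha^{O(k\ln(\alpha\beta)/\delta^2)}\le d^{O(R)}$. ■
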